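# NONPARAMETRIC REGRESSION BY DELTA SEQUENCES UNDER STATIONARY ERGODIC NOISE: A UNIVERSAL ORDER OF MEASUREMENT

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bounded regression function on $[0,1]$ is measured at $n$ equally spaced points, and the $i$-th measurement in time carries the error $Z_i$. We construct one deterministic order of measurement that works for every centered stationary ergodic noise with $E|Z_1|^\alpha<\infty$, $\alpha>1$. In this order, delta sequence estimators whose kernels have height and total variation $O(n^q)$, $q<1-1/\alpha$, converge with probability one. The convergence is uniform on compact sets of continuity points on which the kernel conditions hold uniformly. The exponent is sharp: for $1-1/\alpha<q<1$ the conclusion fails in every order, even for independent errors. If the points are measured from left to right, no estimator is strongly consistent for all continuous functions and all such noises. The main tool is a Kakeya inequality over a finite field for the diagonal dilates of a single subspace.

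*Key words and phrases:* Fixed design regression, delta sequences, strong consistency, ergodic noise, run order, finite field Kakeya problem.

## 1. Introduction

A recurring question in fixed design regression is how little one needs to assume about the noise. We study it in the model

$$Y_{ni}=g(x_{ni})+Z_i,\qquad i=1,\dots,n,$$

where $g$ is an unknown bounded function on $[0,1]$ and $x_{n1},\dots,x_{nn}$ are the points $1/n,2/n,\dots,1$, listed in the order in which they are measured. The index $i$ is time, and the $i$-th measurement is called run $i$. Our only assumption on the errors is that

$$(1.1)\qquad \{Z_i\}\text{ is stationary and ergodic},\quad EZ_1=0,\quad E|Z_1|^\alpha<\infty\quad\text{for some }\alpha>1 .$$

Kernel estimators for fixed designs go back to Priestley and Chao (1972) and Gasser and Müller (1979). Isogai (1990) replaced the kernel by a delta sequence $\delta_m$ of height $O(m)$, as Walter and Blum (1979) had done for densities. For i.i.d. errors with a moment of order $\alpha>1$, he proved strong pointwise consistency when $m=[n^q]$ and $q<\min(1-1/\alpha,1/2)$. He took the design points to be increasing. Under (1.1) this ordering matters a great deal, as the following three results show.

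1. There is one explicit run order, depending on neither $g$, $\alpha$, $q$ nor the law of the noise, in which delta sequence estimators are uniformly strongly consistent under (1.1) for all $q<1-1/\alpha$ (Theorem 4.2). We require Isogai's conditions to hold uniformly, and the variation of $\delta_m$, as well as its height, to be $O(m)$.
2. For $1-1/\alpha<q<1$ no run order has this property, even for i.i.d. errors and even at a single point (Theorem 5.1). So dependence does not change the critical exponent.
3. In the increasing order no estimator, linear or not, is strongly consistent at $x=1/2$ for all continuous $g$ and all noises satisfying (1.1) (Theorem 5.2).

The boundary case $q=1-1/\alpha$ is not decided here.

Work on dependent errors in fixed designs has assumed more than ergodicity: mixing conditions (Roussas (1989), Matsuoka and Torrent (2026)), a linear process structure (Tran et al. (1996)), or a prescribed decay of covariances (Hall and Hart (1990), Csörgő and Mielniczuk (1995)). It is known that a random design reduces the effect of long memory (Csörgő and Mielniczuk (1999), Yang (2001)), as does a random permutation of a fixed design (Bryk and Mielniczuk (2008)). Results of that kind do not supply one order for all noises, since the exceptional set of orders may depend on the noise. Bourgain (1988) showed that sparse random sets of times are good for all ergodic processes at once, and Krause and Zorin-Kranich (2017) gave a version that is uniform over certain weights. We need about $n^q$ disjoint sparse sets to be good simultaneously. Adding up their mean square errors, each of order $n^{q-1}$, is of no use once $q\ge1/2$.

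We pass this point by the polynomial method, which Dvir (2009) introduced for the finite field Kakeya problem. Ellenberg, Oberlin and Tao (2010) proved the corresponding maximal inequality for lines. Flats of higher dimension were treated by Ellenberg and Erman (2016) and Dhar, Dvir and Lund (2019), and the connection with hashing was developed by Dhar and Dvir (2024) and Lund (2026). The general bounds for flats use the family of all $k$-dimensional subspaces of a $D$-dimensional space. Shifts of time can generate only a family with about $D$ parameters. Theorem 3.1 gives the Ellenberg–Erman exponent for such a family.

Section 2 defines the estimators and the run order. The Kakeya inequality is proved in Section 3, the consistency theorems in Section 4, and the two negative results in Section 5. Section 6 lists examples.

## 2. Estimators and order of measurement

DEFINITION 2.1. A *run order* is a deterministic array $\{x_{ni}\}$ whose $n$-th row is a permutation of $1/n,2/n,\dots,1$.

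Given a run order and bounded measurable functions $\delta_m$ on $[0,1]^2$, Isogai's estimator is

$$(2.1)\qquad g_{nm}(x)=\sum_{i=1}^nY_{ni}\int_{x_{ni}-1/n}^{x_{ni}}\delta_m(x,y)\,dy .$$

For a function $\phi$ on $[0,1]$, let $\|\phi\|_{BV}$ be the sum of $\sup|\phi|$ and the total variation of $\phi$. Let $K$ be a compact subset of $[0,1]$, possibly a single point.

CONDITION B. Uniformly in $x\in K$, as $m\to\infty$,

(i) $\int_0^1|\delta_m(x,y)|\,dy=O(1)$,

(ii) $\int_0^1\delta_m(x,y)\,dy\to1$,

(iii) $\int_0^1|\delta_m(x,y)|\,1_{\{|x-y|>\eta\}}\,dy\to0$ for each $\eta>0$,

(iv) $\|\delta_m(x,\cdot)\|_{BV}=O(m)$.

We build the run order from a sequence of points, which is produced in stages. Each stage has two parameters, an integer $D\ge1$ and a prime $p>2D$. Let $F$ be the field with $p$ elements, $F^*$ its multiplicative group, and $\omega$ the least primitive root. Put

$$b=p-1,\qquad N=b^{D+1},\qquad T=(F^*)^D,\qquad G=(F^*)^{D+1},\qquad Q=\{0,\dots,b-1\}^{D+1}.$$

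Vectors are multiplied coordinatewise. For $u\in\mathbb Z^{D+1}$ write

$$\nu(u)=\sum_{i=0}^Du_ib^i,\qquad \omega^u=(\omega^{u_0},\dots,\omega^{u_D}).$$

These maps are bijections from $Q$ onto $\{0,\dots,N-1\}$ and $G$, respectively. For $s\in F^*$ let $c(s)\in G$ be the vector $(s,s+1,\dots,s+D)$, with any zero coordinate replaced by $1$. Every element of $G$ has a unique expression $c(s)\cdot(1,v)$ with $s\in F^*$ and $v\in T$. For $v\in F^D$ define

$$d_l(v)=\sum_{i=1}^Di^{\,l-1}v_i \pmod p,\qquad l=1,\dots,D,$$

regarded as an integer in $\{0,\dots,p-1\}$.

DEFINITION 2.2. The sequence $\xi_1,\xi_2,\dots$ in $[0,1)$ consists of consecutive stages $j=1,2,\dots$. Stage $j$ has $D=D_j=[j^{1/3}]$, and $p=p_j$ is the least prime with $(p-1)^{D+1}\ge2^j$. The stage has $N=N_j$ terms. To find its term number $\nu(u)+1$, where $u\in Q$, write $\omega^u=c(s)\cdot(1,v)$ and take a point of the interval

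$$\sum_{l=1}^Dd_l(v)p^{-l}+[0,p^{-D})$$

that has not been used before, say the first such point in a fixed enumeration of the rationals. The *universal order* is

$$x_{ni}=n^{-1}\#\{l\le n:\ \xi_l\le\xi_i\}.$$

One checks directly that $p_j>2D_j$. By Bertrand's postulate,

$$(2.2)\qquad 2^j\le N_j\le3^{D_j+1}2^j,\qquad \log p_j\asymp j^{2/3}.$$

The $\xi_i$ can also be used directly as design points, so that old observations are kept as $n$ grows. For this sequential design we consider

$$(2.3)\qquad \tilde g_{nm}(x)=\frac1n\sum_{i=1}^n\bigl(g(\xi_i)+Z_i\bigr)\,\delta_m(x,\xi_i).$$

## 3. A Kakeya inequality

In this section $p>2D$ and $1\le k\le D$ are fixed, and $\operatorname{avg}$ denotes the uniform average over a finite set. Let

$$W=\{v\in F^D:\ d_l(v)=0\text{ for }1\le l\le D-k\}.$$

Any $D-k$ columns of the defining matrix form a nonsingular Vandermonde matrix. Hence $\dim W=k$, and any $k$ coordinate functions form a basis of the dual of $W$. The same is true of $yW$ for each $y\in T$.

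Let $P_r$ be the space of homogeneous polynomials of degree $r$ in $v_1,\dots,v_D$ over $F$. Let $J_{r,y}\subset P_r$ be the part of degree $r$ of the ideal generated by the linear forms vanishing on $yW$. Codimensions are taken in $P_r$. In particular, $\operatorname{codim}J_{r,y}=\binom{r+k-1}{k-1}$.

The first lemma is an analogue, for the family $\{yW\}$, of the restriction theorem of Green (1989) for generic hyperplanes. The passage to a largest maximizer in its proof is the device behind the filtration of Harder and Narasimhan (1975).

LEMMA 3.1. *If $0\le r\le p-2$ and $U$ is a subspace of $P_r$, then*

$$\operatorname*{avg}_{y\in T}\operatorname{codim}(U+J_{r,y})\le\rho_r\operatorname{codim}U,\qquad\text{where }\rho_r=(2D)^D(r+1)^{k-D}.$$

PROOF. Let $\Phi(U)$ be the left side minus the right side. For subspaces $U_1,U_2,J$ we have $(U_1\cap U_2)+J\subset(U_1+J)\cap(U_2+J)$. The dimension formula therefore gives

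$$\Phi(U_1)+\Phi(U_2)\le\Phi(U_1+U_2)+\Phi(U_1\cap U_2).$$

So the sum of two maximizers of $\Phi$ is a maximizer, and there is a unique largest maximizer $U$. It suffices to prove $\Phi(U)\le0$.

For $\tau\in T$, the substitution $P(v)\mapsto P(\tau v)$ permutes the spaces $J_{r,y}$. It therefore preserves $\Phi$, and hence $U$. Let $P=\sum_ac_av^a\in U$. All exponents lie between $0$ and $p-2$, so

$$\sum_{\tau\in T}\tau^{-a}P(\tau v)=(p-1)^Dc_av^a .$$

Thus $U$ is spanned by monomials. Let $B$ be the set of exponent vectors of the monomials of degree $r$ outside $U$, so that $|B|=\operatorname{codim}U$.

For an exponent vector $e$ of degree $r$, let $B_e$ be the set of exponent vectors of degree $r$ that differ from $e$ in at most $k$ coordinates. We claim that $\{v^a:a\in B_e\}$ spans $P_r$ modulo $J_{r,y}$.

Suppose $a$ has degree $r$ and $a\notin B_e$. Let $h$ be the largest index with $a_h>e_h$, and choose $k$ other indices $i$ with $a_i\ne e_i$. On $yW$, the coordinate $v_h$ is a linear combination of these $v_i$. So modulo $J_{r,y}$ the monomial $v^a$ is a combination of the monomials $v^av_i/v_h$. Passing to any of them strictly decreases the nonnegative integer $\sum_l l\,(a_l-e_l)_+$, which loses $h$ and gains either $0$ or $i<h$. The claim follows by induction.

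Consequently $\operatorname{codim}(U+J_{r,y})\le|B\cap B_e|$ for all $y$ and $e$. For a given $a$, the proportion of vectors $e$ with $a\in B_e$ is at most

$$\binom Dk\binom{r+k-1}{k-1}\Big/\binom{r+D-1}{D-1}=\binom Dk\prod_{i=k}^{D-1}\frac i{r+i}\le\rho_r .$$

Averaging over $e$ gives $\Phi(U)\le0$. ∎

Following Dvir (2009) and Ellenberg and Erman (2016), we now pass to leading forms, which are unaffected by translations.

THEOREM 3.1. (Kakeya inequality) *For every $S\subset F^D$,*

$$\operatorname*{avg}_{y\in T}\ \max_{z\in F^D}|S\cap(z+yW)|\le2(2D)^{2D}|S|^{k/D}.$$

PROOF. For $X\subset F^D$, let $H_X(r)$ be the dimension of the space of functions on $X$ given by polynomials of degree at most $r$, with $H_X(-1)=0$. Let $U_r(X)\subset P_r$ consist of the parts of degree $r$ of the polynomials of degree at most $r$ that vanish on $X$. Then

$$(3.1)\qquad \operatorname{codim}U_r(X)=H_X(r)-H_X(r-1),\qquad\sum_{r\ge0}\operatorname{codim}U_r(X)=|X| .$$

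We first show that

$$(3.2)\qquad |X|\le(2D)^DH_X(p-2).$$

Order the monomials by degree and then lexicographically. Call a monomial standard if its restriction to $X$ is not a combination of restrictions of earlier monomials. The standard monomials form a basis of the functions on $X$. Their exponents are at most $p-1$, and a divisor of a standard monomial is standard. Replacing each exponent $a_i$ by $[a_i/(2D)]$ therefore sends standard monomials to standard monomials of degree at most $(p-1)/2\le p-2$. This map is at most $(2D)^D$ to one, which proves (3.2).

Now let $X=S\cap(z+yW)$. Clearly $U_r(S)\subset U_r(X)$. If $P\in J_{r,y}$, then $P(v-z)$ vanishes on $X$ and its part of degree $r$ is $P$. Hence $U_r(S)+J_{r,y}\subset U_r(X)$. By (3.1) and (3.2),

$$\max_z|S\cap(z+yW)|\le(2D)^D\sum_{r=0}^{p-2}\operatorname{codim}\bigl(U_r(S)+J_{r,y}\bigr).$$

We may assume that $S$ is nonempty. Put $\lambda=\lceil|S|^{1/D}\rceil$. The terms with $r<\lambda$ add up to at most

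$$\sum_{r<\lambda}\binom{r+k-1}{k-1}=\binom{\lambda+k-1}{k}\le\lambda^k\le2^D|S|^{k/D}.$$

By Lemma 3.1 and (3.1), the sum of the remaining terms has average at most $(2D)^D\lambda^{k-D}|S|\le(2D)^D|S|^{k/D}$. Adding the two bounds proves the theorem. ∎

The curve $c(s)$ turns this upper bound into an equidistribution estimate. Put $M=p^{D-k}$. The $M$ cosets of $W$ partition $G$ into the sets

$$G_z=\{c(s)\cdot(1,v):\ s\in F^*,\ v\in T\cap(z+W)\}.$$

For $f:G\to\mathbb C$ and $t,y\in G$ define

$$\varphi_z(t)=\frac{M1_{G_z}(t)-1}{N},\qquad\Delta f(y)=\max_z\Bigl|\sum_{t\in G}\varphi_z(t)f(yt)\Bigr| .$$

Norms $\|\cdot\|_\alpha$ on $G$ and $T$ refer to the uniform probability measure.

LEMMA 3.2. *Let $\alpha>1$, $1/\alpha<\gamma<1$, $k\ge\gamma D$ and $\theta=\min(1/\alpha,1-1/\alpha)$. Then*

$$\operatorname*{avg}_{y\in G}\Delta f(y)\le CD(2D)^{2D}p^{-\theta}\|f\|_\alpha ,$$

*where $C$ depends only on $\alpha$ and $\gamma$.*

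PROOF. For a function $\psi$ on $T$ put

$$\mathcal M\psi(y)=\max_z\ p^{-k}\sum_{v\in T\cap(z+W)}|\psi(yv)|,\qquad y\in T .$$

For $S\subset T$, Theorem 3.1 gives $\operatorname{avg}\mathcal M1_S\le2(2D)^{2D}(|S|/|T|)^\gamma$. Apply this to the sets $\{|\psi|>t\}$ and use Markov's inequality. Since $\alpha\gamma>1$,

$$(3.3)\qquad\operatorname{avg}\mathcal M\psi\le2(2D)^{2D}\int_0^\infty\min\{1,(\|\psi\|_\alpha/t)^{\alpha\gamma}\}\,dt\le C(2D)^{2D}\|\psi\|_\alpha .$$

Next let $\bar f=\operatorname{avg}f$ and $f_0(y)=\operatorname{avg}_{s\in F^*}f(y\,c(s))-\bar f$. We use Weil's bound (Lidl and Niederreiter (1997), Theorem 5.41). It states that if $\chi$ is a multiplicative character of $F$ of order $h>1$, and $P$ is a monic polynomial of positive degree with $d$ distinct roots that is not an $h$-th power, then

$$\Bigl|\sum_{s\in F}\chi(P(s))\Bigr|\le(d-1)\sqrt p .$$

Take $\chi$ of order $p-1$. A nontrivial character of $G$ has the form $t\mapsto\prod_i\chi(t_i)^{e_i}$, with $0\le e_i\le p-2$ not all zero. Its value at $c(s)$ is $\chi\bigl(\prod_{i=0}^D(s+i)^{e_i}\bigr)$ unless $s\in\{0,-1,\dots,-D\}$. Its average along the curve therefore has modulus at most $(D\sqrt p+2D+2)/(p-1)$.

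By Parseval's identity, the map $f\mapsto f_0$ has norm at most $CDp^{-1/2}$ on $L^2(G)$. Its norms on $L^1(G)$ and $L^\infty(G)$ are at most $2$. The Riesz–Thorin theorem gives

$$(3.4)\qquad\|f_0\|_\alpha\le CDp^{-\theta}\|f\|_\alpha .$$

Finally,

$$\frac MN\sum_{t\in G_z}f(yt)=\Bigl(\frac pb\Bigr)^Dp^{-k}\sum_{v\in T\cap(z+W)}\bigl(\bar f+f_0(y\cdot(1,v))\bigr).$$

No coordinate is constant on $z+W$, so $1-D/p\le p^{-k}|T\cap(z+W)|\le1$. Also $1\le(p/b)^D\le1+2D/p\le2$. Writing $y=(y_0,y')$ with $y'\in T$, we obtain

$$\Delta f(y)\le(2D/p)|\bar f|+2\,\mathcal M\bigl(f_0(y_0,\cdot)\bigr)(y').$$

Average over $y'$ using (3.3), and then over $y_0$ using Jensen's inequality and (3.4). ∎

## 4. Consistency

We first carry Lemma 3.2 over to stationary sequences by averaging over shifts, as in Calderón (1968). Consider a stage with parameters $p,D$, occupying the indices $L+1,\dots,L+N$. Call the $M$ intervals $[l/M,(l+1)/M)$, $0\le l<M$, *cells*. For a sequence $Z=\{Z_i\}$ put

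$$R(Z)=\max_{\text{cells }A}\ \max_{1\le\ell\le N}\ \frac1N\Bigl|\sum_{i=L+1}^{L+\ell}Z_i\bigl(M1_A(\xi_i)-1\bigr)\Bigr| .$$

LEMMA 4.1. *Under the assumptions of Lemma 3.2, every stationary sequence $Z$ with $E|Z_1|^\alpha<\infty$ satisfies*

$$ER(Z)\le(CD^2\log p)^{D+1}p^{-\theta}\,(E|Z_1|^\alpha)^{1/\alpha},$$

*where $C$ depends only on $\alpha$ and $\gamma$.*

PROOF. For $u$ with nonnegative integer coordinates write $Z[u]=Z_{L+1+\nu(u)}$. Let $Q_\ell=\{u\in Q:\nu(u)<\ell\}$. A cell prescribes the digits $d_1(v),\dots,d_{D-k}(v)$, that is, a coset of $W$. Hence $R(Z)=R_0$, where for $w\in Q$

$$R_w=\max_z\max_\ell\Bigl|\sum_{u\in Q_\ell}\varphi_z(\omega^u)Z[u+w]\Bigr| .$$

Since $\nu$ is additive and $Z$ is stationary, all the $R_w$ have the same law.

Identify $Q'=\{0,\dots,2b-1\}^{D+1}$ with $(\mathbb Z/2b\mathbb Z)^{D+1}$. For $u'\in Q'$ and $w\in Q$, the coordinates of $u'-w$ lie in $(-b,2b)$. So $u'-w$ belongs to $Q_\ell$ if and only if its residue modulo $2b$ does.

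The set $Q_\ell$ is a disjoint union of at most $D+1$ products of intervals. Summing geometric series, we find that its Fourier expansion on $Q'$ satisfies

$$1_{Q_\ell}(u)=\sum_ha_\ell(h)e^{\pi\mathrm i\,h\cdot u/b},\qquad|a_\ell(h)|\le\kappa(h):=(D+1)\prod_{i=0}^D\frac1{\max(1,2|h_i|)},$$

where $h$ ranges over $\{-b+1,\dots,b\}^{D+1}$. The bound $\kappa$ does not depend on $\ell$, and

$$\sum_h\kappa(h)\le(D+1)(2+\log p)^{D+1}.$$

Define random functions on $G$ by

$$f_h(t)=\sum_{u'\in Q':\ \omega^{u'}=t}e^{\pi\mathrm i\,h\cdot u'/b}Z[u'] .$$

With $y=\omega^w$, the substitution $u'=u+w$ gives

$$\sum_{u\in Q_\ell}\varphi_z(\omega^u)Z[u+w]=\sum_ha_\ell(h)e^{-\pi\mathrm i\,h\cdot w/b}\sum_{t\in G}\varphi_z(t)f_h(yt).$$

Therefore $R_w\le\sum_h\kappa(h)\Delta f_h(\omega^w)$, and

$$ER(Z)=E\operatorname*{avg}_{w\in Q}R_w\le\sum_h\kappa(h)\,E\operatorname*{avg}_{y\in G}\Delta f_h(y).$$

Each $f_h(t)$ is a sum of $2^{D+1}$ terms, so $E\|f_h\|_\alpha\le2^{D+1}(E|Z_1|^\alpha)^{1/\alpha}$. Now apply Lemma 3.2. ∎

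The next theorem needs neither ergodicity nor centering.

THEOREM 4.1. (Uniform weighted law) *Let $\{Z_i\}$ be stationary with $E|Z_1|^\alpha<\infty$, where $\alpha>1$, and let $1/\alpha<\beta<1$. With probability one there are numbers $\varepsilon_n\to0$ such that*

$$(4.1)\qquad\Bigl|\sum_{i=1}^nZ_i\Bigl(\phi(\xi_i)-\int_0^1\phi\Bigr)\Bigr|\le\varepsilon_n\Bigl(n\int_0^1|\phi|+n^\beta\|\phi\|_{BV}\Bigr)$$

*for all $n$ and all real functions $\phi$ of bounded variation on $[0,1]$.*

PROOF. Fix $\gamma\in(1/\alpha,\beta)$. In stage $j$ take $k=\lceil\gamma D_j\rceil$, and write $M_j$ and $R_j(\cdot)$ for the resulting $M$ and $R(\cdot)$. Then $M_j\ge2^{(1-\gamma)j}p_j^{-2}$, so by (2.2)

$$(4.2)\qquad N_j/M_j\le2^{\gamma j+o(j)}.$$

Apply Lemma 4.1 to $Z$ and to $|Z|=\{|Z_i|\}$. By (2.2), for some $c>0$,

$$ER_j(Z)+ER_j(|Z|)\le\exp\{O(j^{1/3}\log j)-cj^{2/3}\}.$$

By Markov's inequality and the Borel–Cantelli lemma, with probability one we have, for all large $j$,

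$$(4.3)\qquad R_j(Z)\le e^{-\sqrt j},\qquad R_j(|Z|)\le1,\qquad\sum_{i\in\text{stage }j}|Z_i|\le j^2N_j .$$

Fix such a realization.

Let $I\subset[0,1]$ be any interval, possibly a single point, and let $|I|$ be its length. Consider the sum of $Z_i(1_I(\xi_i)-|I|)$ over an initial segment of stage $j$, with $j$ large. This sum is additive in $I$.

There are at most $M_j|I|$ cells contained in $I$, and together they contribute at most $N_jR_j(Z)|I|$ in modulus. At most two other cells meet $I$. For each such cell $A$, the contribution of $A\cap I$ is at most

$$\sum_{i\in\text{stage }j}|Z_i|\Bigl(1_A(\xi_i)+\frac1{M_j}\Bigr)\le\frac{N_j}{M_j}(1+2j^2).$$

By (2.2), (4.2) and (4.3), the whole sum is bounded by $\eta_j(2^j|I|+2^{\beta j})$, where $\eta_j\to0$ depends on neither $I$ nor the segment. The same bound holds in the finitely many remaining stages with some finite $\eta_j$.

If the index $n$ lies in stage $j$, then $2^j\le2n$. Adding the bounds for stages $1,\dots,j$ gives numbers $\varepsilon'_n\to0$ such that

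$$(4.4)\qquad\Bigl|\sum_{i=1}^nZ_i(1_I(\xi_i)-|I|)\Bigr|\le\varepsilon_n'(n|I|+n^\beta)\qquad\text{for all intervals }I .$$

Now let $\phi\ge0$ be a step function, with single points allowed as steps. The set $\{\phi>t\}$ has finitely many components, say $\mu(t)$, and $\int_0^\infty\mu(t)\,dt\le\|\phi\|_{BV}$. Applying (4.4) to the components and integrating over $t$ proves (4.1) for $\phi$. Splitting into positive and negative parts covers all step functions, with $\varepsilon_n=2\varepsilon_n'$. Finally, every function of bounded variation is a uniform limit of step functions whose norms $\|\cdot\|_{BV}$ do not exceed its own. ∎

THEOREM 4.2. (Uniform strong consistency) *Assume (1.1). Let $\{\delta_m\}$ satisfy Condition B on $K$, and let $g$ be bounded on $[0,1]$ and continuous at every point of $K$. Suppose that*

$$m(n)\to\infty\quad\text{and}\quad m(n)=O(n^q)\quad\text{for some }0<q<1-1/\alpha .$$

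*Then, in the universal order,*

$$\sup_{x\in K}|g_{nm(n)}(x)-g(x)|\to0\quad\text{with probability one}.$$

*The same holds for the sequential estimator $\tilde g_{nm(n)}$ of (2.3). The exceptional null set depends only on the noise and on $q$.*

PROOF. Put $\beta=1-q$ and $m=m(n)$. Then $1/\alpha<\beta<1$ and $n^{\beta-1}m=O(1)$. All estimates below are uniform in $x\in K$.

Both estimators have the form $\sum_{i\le n}a_i(g(t_i)+Z_i)$, with design points $t_i$ and weights $a_i=a_{ni}(x)$. We claim that, for each $\eta>0$,

$$(4.5)\qquad\sum_i|a_i|=O(1),\qquad\sum_ia_i\to1,\qquad\sum_i|a_i|1_{\{|t_i-x|>\eta\}}\to0 .$$

For (2.1) this follows directly from Conditions B(i)–(iii). For (2.3), apply Theorem 4.1 with $Z_i\equiv1$ to the three functions

$$\delta_m(x,\cdot),\qquad|\delta_m(x,\cdot)|,\qquad|\delta_m(x,\cdot)|1_{\{|x-\cdot|>\eta\}}.$$

Each has norm $\|\cdot\|_{BV}=O(m)$. So each sum in (4.5) differs from the corresponding integral by $o(1)$, and the claim follows.

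Let $\varepsilon>0$. Since $K$ is compact, there is $\eta>0$ such that $|g(y)-g(x)|\le\varepsilon$ whenever $x\in K$, $y\in[0,1]$ and $|x-y|\le\eta$. As $g$ is bounded, (4.5) gives $\sum_ia_ig(t_i)-g(x)\to0$.

It remains to bound $\sum_ia_iZ_i$. In both designs the $t_i$ have the same relative order as the $\xi_i$. Let $\phi$ be the step function that equals $a_i$ from $\xi_i$ up to the next larger point among $\xi_1,\dots,\xi_n$, extended as a constant at both ends. Then

$$\|\phi\|_{BV}\le n^{-1}\|\delta_m(x,\cdot)\|_{BV}.$$

This is immediate for (2.3). For (2.1) it holds because the weight at the point $l/n$ is $\int_0^{1/n}\delta_m(x,(l-1)/n+u)\,du$. Hence $n^\beta\|\phi\|_{BV}=O(1)$.

Theorem 4.1, applied to $Z_i\equiv1$ and $|\phi|$, gives

$$(1-o(1))\,n\int_0^1|\phi|\le\sum_i|a_i|+o(1).$$

So $n\int_0^1|\phi|=O(1)$. Applying Theorem 4.1 to the actual noise, we obtain

$$\Bigl|\sum_{i=1}^na_iZ_i\Bigr|\le O(1)\Bigl(\Bigl|\frac1n\sum_{i=1}^nZ_i\Bigr|+\varepsilon_n\Bigr).$$

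The right side tends to zero with probability one by Birkhoff's theorem. ∎

*Remark.* Ergodicity and centering were used only in the last sentence. The theorem therefore holds for every stationary noise with a moment of order $\alpha$ whose sample mean tends to zero with probability one. If all moments are finite, every $q<1$ is allowed.

## 5. Inconsistency

The first result shows that the exponent $1-1/\alpha$ cannot be raised.

THEOREM 5.1. (Sharpness of the exponent) *Let $\alpha>1$, $1-1/\alpha<q<1$, $m(n)=[n^q]$ and $g=0$. There is an i.i.d. noise satisfying (1.1) such that, for every run order, the following hold.*

(a) *For the histogram with $m$ equal bins, $\sup_x|g_{nm(n)}(x)|$ does not tend to zero in probability.*

(b) *For some $\{\delta_m\}$ satisfying Condition B on $K=\{1/2\}$, the probability that $g_{nm(n)}(1/2)\to0$ is less than one.*

PROOF. Choose $a$ with $\alpha<a<1/(1-q)$. Let the $Z_i$ be i.i.d. and symmetric, with $P(|Z_1|>t)=t^{-a}$ for $t\ge1$.

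Consider a finite family of linear combinations of the $Z_i$. Let $\Lambda$ be a nonempty finite set of indices, each of which has coefficient at least $w>0$ in some member of the family. With probability at least $1-e^{-1}$ we have $\max_{i\in\Lambda}|Z_i|\ge|\Lambda|^{1/a}$. Given all absolute values and all other signs, the sign of the maximal term is uniform. Hence

$$(5.1)\qquad P\bigl(\text{some member has modulus at least }w|\Lambda|^{1/a}\bigr)\ge1/4 .$$

(a) Each run has weight at least $m/(2n)$ in some bin. Use (5.1) with $\Lambda=\{1,\dots,n\}$, and note that $n^{q-1+1/a}\to\infty$.

(b) Put $n_m=\lceil m^{1/q}\rceil$, so that $m(n_m)=m$. For large $j$ let $H=2^{j/q}$, and consider $2^j\le m<2^{j+1}$. Then $n_m\ge H$ and $b_m:=[n_m/m]\asymp H^{1-q}$.

In the design of size $n_m$, group the grid intervals contained in $[1/2-1/j,\,1/2+1/j]$ into disjoint blocks of $b_m$ consecutive intervals, discarding a remainder. These blocks correspond to at least $H/j$ runs.

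Choose one block for each $m$ in turn. As long as the blocks already chosen involve fewer than $H/(2j)$ distinct run indices, we can choose the next block so that at least half of its indices are new. Since $\sum_mb_m\asymp H$, the chosen blocks finally involve a set $\Lambda$ of at least $H/(2j)$ indices.

Let $\delta_m(1/2,\cdot)$ be the uniform density on the block chosen for $m$. For other $x$, and for small $m$, use the histogram. Condition B then holds at $1/2$. Apply (5.1) to the family $\{g_{n_mm}(1/2):2^j\le m<2^{j+1}\}$, with $w\asymp H^{q-1}$. Since $w|\Lambda|^{1/a}\to\infty$, we get

$$P\Bigl(\sup_{n\ge H}|g_{nm(n)}(1/2)|\ge1\Bigr)\ge1/4$$

for all large $j$. ∎

In the increasing order a window estimator is a moving average of the noise. Such averages can diverge for ergodic processes (del Junco and Steele (1977), Bellow, Jones and Rosenblatt (1990)). The next theorem shows that no other estimator avoids this. Its proof defeats a given estimator scale by scale, as Nobel (1999) did for ergodic random designs.

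THEOREM 5.2. (Failure of the increasing order) *There are no Borel functions $T_n:\mathbb R^n\to\mathbb R$ such that*

$$T_n\bigl((g(i/n)+Z_i)_{i\le n}\bigr)\to g(1/2)\quad\text{with probability one}$$

*for every continuous $g$ and every centered stationary ergodic noise with all moments finite.*

PROOF. Suppose that such $T_n$ exist. Let $U_1,U_2,\dots$ be independent and uniform on $[0,1)$. We shall choose continuous functions $\psi_k$ of period one and mean zero, numbers $\theta_k>0$ with $1,\theta_1,\theta_2,\dots$ rationally independent, and integers $1=L_0\le L_1\le\cdots$. Put

$$Z^{(k)}_i=\sum_{l=1}^k\psi_l(U_l+i\theta_l),\qquad Z_i^{(0)}=0 .$$

Each $Z^{(k)}$ is bounded, centered, stationary and ergodic.

At step $k$, choose $\psi_k$ with $|\psi_k|\le1$, equal to $1$ on some interval $[-\eta,\eta]$ with $\eta>0$, and nonzero on a set of measure at most $2^{-k-2}/L_{k-1}$ in each period. Let $\|\cdot\|$ denote the distance to the nearest integer. For $2\le a\le4$ and $0\le u<1$ define

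$$F_n(a,u)=1_{\{\|u+a/2\|\le\eta\}}\,P\Bigl(T_n\bigl((\psi_k(u+ai/n)+Z_i^{(k-1)})_{i\le n}\bigr)\le1/2\Bigr).$$

The hypothesis, applied to $g(x)=\psi_k(u+ax)$, gives $F_n(a,u)\to0$. Hence $\kappa_n=\iint F_n(a,u)\,da\,du\to0$.

For $0<\theta\le\eta$ let $\mathcal N(\theta)=\{n:2\le n\theta\le4\}$. Let $\pi(\theta)$ be the probability, when $\theta_k=\theta$, that $T_n((Z_i^{(k)})_{i\le n})\le1/2$ for all $n\in\mathcal N(\theta)$. For every $u$, at least $\eta/\theta$ of these $n$ satisfy $\|u+n\theta/2\|\le\eta$. Conditioning on $U_k$, we get

$$\frac\eta\theta\,\pi(\theta)\le\sum_{n\in\mathcal N(\theta)}\int_0^1F_n(n\theta,u)\,du .$$

Therefore

$$\frac1\tau\int_\tau^{2\tau}\pi(\theta)\,d\theta\le\frac2\eta\sum_{1/\tau\le n\le4/\tau}\frac{\kappa_n}n\to0\qquad\text{as }\tau\to0 .$$

Rational independence excludes only countably many values of $\theta$. So we can choose an admissible $\theta_k\le1/k$ with $\pi(\theta_k)\le1/4$. Set $L_k=\max(L_{k-1},\lceil4/\theta_k\rceil)$.

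Now let $Z_i=\sum_{k\ge1}\psi_k(U_k+i\theta_k)$. Its modulus is at most a sum of independent indicators with summable means, so all its moments are finite and its mean is zero. The sequence is generated by an ergodic rotation of the infinite torus, and so it is stationary and ergodic. Moreover,

$$P\bigl(Z_i\ne Z_i^{(k)}\text{ for some }i\le L_k\bigr)\le\sum_{l>k}2^{-l-2}L_k/L_{l-1}\le1/4 .$$

Thus for every $k$, with probability at least $1/2$, we have $T_n((Z_i)_{i\le n})>1/2$ for some $n\ge2k$. This contradicts the hypothesis for $g=0$. ∎

## 6. Examples

Theorem 4.2 applies to the four methods discussed by Isogai (1990), provided that the kernel in the first has bounded variation.

(1) *Kernels.* Let $\Psi$ be integrable and of bounded variation on $\mathbb R$, with $\int\Psi=1$. Let $0<\lambda_m\to0$ with $\lambda_m^{-1}=O(m)$. Then $\delta_m(x,y)=\lambda_m^{-1}\Psi((x-y)/\lambda_m)$ satisfies Condition B on every compact $K\subset(0,1)$.

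(2) *Histograms.* Divide $[0,1]$ into $m$ equal bins. Let $\delta_m(x,y)=m$ when $x$ and $y$ lie in the same bin, and $0$ otherwise. Then $\|\delta_m(x,\cdot)\|_{BV}\le3m$, and Condition B holds on $K=[0,1]$.

(3) *Polynomial approximation.* The function

$$\delta_m(x,y)=\{1-(x-y)^2\}^m\Big/\int_{-1}^1(1-t^2)^m\,dt$$

is unimodal in $y$ with height $O(\sqrt m)$. Condition B holds on every compact $K\subset(0,1)$.

(4) *The characteristic function method.* Here $\delta_m(x,y)=\sin^2(m(x-y))/\{\pi m(x-y)^2\}$. This is example (1) with $\lambda_m=1/m$ and $\Psi(t)=\sin^2t/(\pi t^2)$. The derivative of $\Psi$ is bounded and is $O(t^{-2})$ at infinity, so $\Psi$ has bounded variation.
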